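# The Uncertainty Product and the Complexity of Best Sparse Approximation in Pairs of Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

For two orthonormal bases of coherence $M$, the uncertainty principle of Elad and Bruckstein concerns the product $U=M^2K_1K_2$, where $K_1,K_2$ count the vectors used from each basis. We show that this product governs the cost of best sparse approximation. For rational data of bit length $n$, a deterministic algorithm finds, for every signal, a $(K_1,K_2)$-term approximation whose error is at most $1+\varepsilon$ times the optimum, in time $\exp(O((1+U)\varepsilon^{-2}\log^4 n))$. The same holds for $K$-term approximation in any dictionary, with $U=M^2K^2$. Under the randomized Exponential Time Hypothesis, time $2^{\Omega(U)}$ is necessary in the worst case, whatever the approximation factor.

## 1 Introduction

Take a signal $y\in\mathbb R^N$ and two orthonormal bases $\Phi=[\phi_1\cdots\phi_N]$ and $\Psi=[\psi_1\cdots\psi_N]$, and put $M=\max_{i,j}|\langle\phi_i,\psi_j\rangle|$. The signal has many representations in the dictionary $[\Phi\ \Psi]$, and the sparsest one solves

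$$(P_0)\qquad \text{Minimize }\|x\|_0\quad\text{subject to}\quad y=[\Phi\ \Psi]x .$$

Building on Donoho and Huo [2], Elad and Bruckstein [1] proved that a nonzero vector with $K_1$ coefficients in $\Phi$ and $K_2$ in $\Psi$ satisfies $M^2K_1K_2\ge1$. They also showed that linear programming solves $(P_0)$ when fewer than $(\sqrt2-\frac12)/M$ terms suffice. They ended by asking how much of signal space such a condition covers.

Two kinds of signals are left out: those that need many more than $1/M$ terms, and those that are only approximately sparse. To include both, we consider best sparse approximation.

Let $D=[d_1\cdots d_P]$ be a dictionary with $\|d_i\|\le1$, where $\|\cdot\|$ is the Euclidean norm, and write

$$E=D^TD-\mathrm{Id},\qquad M=\max_{i,j}|E_{ij}|.$$

For unit atoms, $M$ is the usual coherence. We allow two kinds of budget.

* **(a)** $D$ is arbitrary, and a set of atoms is *admissible* if it has at most $K$ elements. Put $U=M^2K^2$.
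* **(b)** $D$ consists of two orthonormal systems, and a set is *admissible* if it has at most $K_1$ elements in the first and $K_2$ in the second. Put $U=M^2K_1K_2$.

Budgets are integers between $1$ and $P$. We call $U$ the *uncertainty product*. The problem is

$$(P_K)\qquad \text{Minimize }\|y-Dx\|\quad\text{subject to}\quad \operatorname{supp}x\ \text{admissible},$$

and $\sigma$ denotes its optimal value.

The worst-case algorithmic guarantees known to us all require $U$ to be below a fixed constant. Feuer and Nemirovski [3] proved that the $\ell_1$ condition of [1] is sharp. For spikes and sinusoids, Dragotti and Lu [4] find all exact representations with $U<1/2$. When $MK$ is below a small constant, greedy methods solve $(P_K)$ within factors $\sqrt{1+O(MK^2)}$ [5] and $\sqrt{1+6K}$ [6], or within a factor $3$ if $2K$ atoms are permitted [7].

Without coherence assumptions the problem is NP-hard [8]. Çivril [9] showed that constant-factor approximation is Unique-Games-hard for $M=K^{-1+\delta}$, and asked what can be achieved under $M=O(1/K)$ alone. Abo Khamis, Gilbert, Ngo and Rudra [10] studied the range beyond uniqueness combinatorially and asked for algorithms.

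Our main result covers every signal and every sparsity level.

**Theorem 1.** *Let $D$ and $y$ be rational, of total bit length $n$, and let $0<\varepsilon\le1$. In both cases (a) and (b), a deterministic algorithm finds $z$ with admissible support and*

$$\|y-Dz\|\le(1+\varepsilon)\sigma$$

*in time $\exp\big(O\big((1+U)(\varepsilon^{-2}+\log^2n)\log^2n\big)\big)$.*

The budget is respected exactly, and there is no additive error. In particular, an exact admissible representation is found whenever one exists. For $K\le C/M$, with any constant $C$, this is a quasi-polynomial approximation scheme. For $M=O(N^{-1/2})$, $K=N^\gamma$ with $\gamma\ge1/2$, fixed $\varepsilon$ and $n=N^{O(1)}$, the time is $\exp(N^{2\gamma-1+o(1)})$. Exhaustive search takes $\exp(N^{\gamma+o(1)})$.

The dependence on $U$ is the right one.

**Theorem 2.** *Assume the randomized Exponential Time Hypothesis. There is $c>0$ such that, for each fixed $\gamma\in(1/2,1]$, no randomized algorithm decides whether $\sigma=0$ in time $2^{cU}n^{O(1)}$. This holds for either kind of budget, even for pairs of rational orthonormal bases with $M\le2/\sqrt N$ and budgets $\Theta(N^\gamma)$.*

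The main difficulty in Theorem 1 is that for $U\ge1$ the optimal atoms may be almost dependent. Their coefficients can then be exponentially larger than $\sigma$ and occupy many different scales. Maurey's sampling argument [11] describes one scale with about $U$ indices, and we cannot afford this at every scale. We prove an uncertainty principle that controls all the near-dependencies through one small set of atoms *outside* the optimal support. This lets us charge each sample to the atoms it reveals.

Several ingredients are borrowed. The eigenvalue count in Section 2 is the idea behind Tropp's sparsity gap [12]. We also use the perceptron argument [13], sampling combined with linear programming as in [14], and pipage rounding [15]. Kelner, Koehler, Meka and Rohatgi [16] exploit a small number of near-dependencies in statistical sparse regression. A similar trade-off between time and sparsity arises in certifying the restricted isometry property of random matrices [17].

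## 2 An Uncertainty Principle for Subspaces

We first put the two cases in a common form. The atoms form one group in case (a) and two groups in case (b). If atom $i$ belongs to a group with budget $k$, put $w_i=1/\lceil\sqrt k\,\rceil$, so that $1/P\le w_i\le1$. Define

$$\mu(J)=\sum_{i\in J}w_i^2,\qquad |h|_1=\sum_iw_i|h_i|,\qquad |v|_\infty=\max_i\frac{|v_i|}{w_i}.$$

Every admissible set has $\mu\le2$. With $\rho=\max(1,\lceil4\sqrt U\rceil)$ we have $|E_{ij}|\le\rho w_iw_j$. This and the Cauchy–Schwarz inequality give

$$|Eh|_\infty\le\rho|h|_1,\qquad |h|_1\le\mu(\operatorname{supp}h)^{1/2}\|h\|,\qquad \|v_J\|\le\mu(J)^{1/2}|v|_\infty .\tag{1}$$

We also put $\ell=1+\lceil\ln(8n^2)\rceil$.

Fix a solution $x$ of $(P_K)$ whose support $S$ consists of linearly independent atoms. Let $V$ be their span and let $e=y-Dx$. Then $e\perp V$ and $\|e\|=\sigma$. By Cramer's rule, $x$ and $\sigma^2$ are rational of bit length $n^{O(1)}$.

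The sum of the squared entries of $E$ on $S\times S$ is at most $4\rho^2$. Hence $D_S^TD_S$ has at most $16\rho^2$ eigenvalues below $1/2$. Applying $D_S$ to the corresponding eigenvectors, and to the remaining ones, gives an orthogonal splitting $V=V_0\oplus V_1$ with $\dim V_0\le16\rho^2$.

For $i\notin S$, the projection of $d_i$ on $V_1$ has squared norm at most $2\sum_{k\in S}E_{ki}^2\le4\rho^2w_i^2$. Rescale the atoms by

$$b_i=\frac{d_i}{4\rho w_i}.$$

Then, for $i\notin S$, the projection of $b_i$ on $V_1$ has squared norm at most $1/4$.

To control $V_0$ as well, associate with a set $Z$ of indices the inner product

$$Q(u,v)=\langle u,v\rangle+\sum_{j\in Z}\langle b_j,u\rangle\langle b_j,v\rangle,\qquad \|v\|_Q^2=Q(v,v).$$

Start from $Z=\emptyset$. As long as some $i\notin S$ and $v\in V$ satisfy $|\langle b_i,v\rangle|>\|v\|_Q$, add $i$ to $Z$. By the rank-one determinant formula, each addition more than doubles the determinant of $Q$ on $V$.

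By Fischer's inequality, this determinant is at most the product of the determinants on $V_0$ and on $V_1$. Since $\|b_j\|\le P$, we get

$$2^{|Z|}\le(1+P^3)^{16\rho^2}\exp(|Z|/4).$$

Because $\ln2>1/4$, we arrive at the following result.

**Lemma 3.** *There is a set $Z$, disjoint from $S$, with $|Z|=O(\rho^2\ell)$, such that*

$$|\langle b_i,v\rangle|\le\|v\|_Q\qquad\text{for all }i\notin S\text{ and all }v\in V.\tag{2}$$

Thus a vector of $V$ cannot correlate strongly with an outside atom unless it also correlates with $Z$. No condition number enters this statement.

## 3 Reading Coefficients from the Signal

We describe the algorithm as a procedure that makes *guesses*, read from a bit string, and otherwise takes time polynomial in $n$ and $1/\varepsilon$. The procedure is run on all strings of the permitted length. Runs that fail or exceed the time limit are discarded. For each admissible set produced we solve the least-squares problem, and we keep the best answer.

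It therefore suffices to exhibit one successful string of length

$$O\big(\rho^2\ell^2(\varepsilon^{-2}+\ell^2)\big).\tag{3}$$

The first guess is $Z$, which takes $O(\rho^2\ell^2)$ bits.

Suppose that a set $A\subseteq S$ is known, and let $V_A$ be the span of its atoms. For each $i\notin A$, compute the vector $p_i\in V_A$ satisfying

$$Q(p_i,v)=\langle b_i,v\rangle\qquad(v\in V_A).$$

If $\|p_i\|_Q>1$, then (2) shows that $i\in S$, so we add $i$ to $A$ and recompute. Without any guessing we reach a *closed* set $A\subseteq S$, meaning that $\|p_i\|_Q\le1$ for all $i\notin A$.

Let $A$ be closed and let $I$ be the complement of $A\cup Z$. From now on, coefficient vectors are indexed by $I$, and $E$ and $D^Te$ are restricted to $I$. The unknown part of $x$ is $x'=x_I$, and

$$y=D_Ax_A+Dx'+e.$$

For $i\in I$ define

$$a_i=d_i-4\rho w_i\Big(p_i+\sum_{j\in Z}\langle b_j,p_i\rangle b_j\Big).$$

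The definition of $p_i$ says exactly that $a_i\perp V_A$. For a trial vector $z\in\mathbb R^I$, the computable numbers $c_i(z)=\langle a_i,y-Dz\rangle$ are therefore unaffected by $x_A$, however large it is. With $h=x'-z$, and using $e\perp V_A$, we obtain

$$c(z)=h+D^Te+Eh-Fh-\xi ,\tag{4}$$

where

$$F_{ik}=4\rho w_i\Big(\langle p_i,d_k\rangle+\sum_{j\in Z}\langle b_j,p_i\rangle\langle b_j,d_k\rangle\Big),\qquad 
\xi_i=w_i\sum_{j\in Z}\langle b_j,p_i\rangle\frac{\langle d_j,e\rangle}{w_j}.$$

Since $\sum_{j\in Z}\langle b_j,p_i\rangle^2\le1$, the noise terms satisfy

$$|\xi|_\infty\le P^{3/2}\max_{j\in Z}|\langle d_j,e\rangle|,\qquad |D^Te-\xi|_\infty\le2P^2\sigma .\tag{5}$$

The matrix $F$ factors through the Euclidean space $(V_A,Q)$. Define $u_k\in V_A$ by

$$Q(v,u_k)=4\rho\Big(\langle v,d_k\rangle+\sum_{j\in Z}\langle b_j,v\rangle\langle b_j,d_k\rangle\Big)\qquad(v\in V_A).$$

For $k\in I$, closedness gives $|\langle v,d_k\rangle|\le4\rho w_k\|v\|_Q$. Also $|\langle b_j,d_k\rangle|\le w_k/4$ for $j\in Z$, because $k\ne j$. Consequently

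$$F_{ik}=w_iQ(p_i,u_k),\qquad \|u_k\|_Q\le\Gamma w_k,\qquad \Gamma=\big\lceil16\rho^2+\rho\sqrt{|Z|}\big\rceil=O(\rho^2\sqrt\ell).\tag{6}$$

In particular $|Fh|_\infty\le\Gamma|h|_1$.

We next show that $Eh$ and $Fh$ have short approximate descriptions. Suppose $|h|_1\le s$, let $t>0$, and put

$$m=\lceil2\rho^2t^2\ell+\Gamma t\rceil .$$

Consider the random vector that, with probability $w_k|h_k|/s$, has the single nonzero entry $s\operatorname{sign}(h_k)/w_k$ in position $k$. It is zero with the remaining probability, so its mean is $h$. Let $\tilde h$ be the average of $m$ independent copies.

By Hoeffding's inequality, $|E(h-\tilde h)|_\infty>s/t$ has probability at most $2P\exp(-m/(2\rho^2t^2))\le1/4$. The vector $u=\sum_k(h_k-\tilde h_k)u_k$ satisfies $\mathbb E\|u\|_Q^2\le\Gamma^2s^2/m$. By Markov's inequality, some outcome has both

$$|E(h-\tilde h)|_\infty\le s/t\qquad\text{and}\qquad\|u\|_Q^2\le2\Gamma s^2/t .$$

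Now correct $u$ by perceptron steps. While some $i\in I$ has $|Q(p_i,u)|>s/t$, subtract $(s/t)\operatorname{sign}(Q(p_i,u))\,p_i$ from $u$. Each step lowers $\|u\|_Q^2$ by at least $s^2/t^2$, so there are at most $2\Gamma t$ steps. If $\hat u$ is the total subtracted, then

$$\big|(Fh)_i-(F\tilde h)_i-w_iQ(p_i,\hat u)\big|\le w_is/t\qquad(i\in I).$$

Both $\tilde h$ and $\hat u$ are specified by lists of signed indices. This proves the following.

**Lemma 4.** *Let $A$ be closed and let $s,t>0$ be known. For any $h$ with $|h|_1\le s$, a guess of $O(\ell(1+\rho^2t^2\ell+\Gamma t))$ bits determines each of $Eh$ and $Fh$ to within $s/t$ in the norm $|\cdot|_\infty$.*

The cost involves $\Gamma t$, whereas sampling alone would give $\Gamma^2t^2$. This saving keeps the final exponent linear in $U$.

## 4 Finding the Dominant Atoms via Enumeration

Start with $A=\emptyset$, and close $A$ after every enlargement. We enlarge $A$, always within $S$, as long as

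$$s:=|x'|_1>100\,\ell P^2\sigma .\tag{7}$$

We first select a scale. Order the nonzero ratios $|x'_i|/w_i$ as $\theta_1\ge\theta_2\ge\cdots$, and let $\mu_k$ be the measure of the first $k$ indices, with $\mu_0=0$. Since $P^{-2}\le\mu_k\le2$ for $k\ge1$,

$$s=\sum_k\theta_k(\mu_k-\mu_{k-1})\le\big(1+\ln(2P^2)\big)\max_k\theta_k\mu_k .$$

So for some $\theta=\theta_k$, the set $B=\{i\in I:|x'_i|\ge\theta w_i\}$ satisfies

$$s\le\ell\,\theta\,\mu(B).\tag{8}$$

In particular $s\le2\ell\theta$. By (5) and (7), the noise in (4) obeys $|D^Te-\xi|_\infty\le\theta/25$. We use (4) with $z=0$ and distinguish two cases.

**A free step.** Suppose $(\rho+\Gamma)s\le\theta/4$. Then $|c(0)-x'|_\infty<\theta/2$. An index maximizing $|c_i(0)|/w_i$ must therefore have $x'_i\ne0$, and we add it to $A$.

**A sampled step.** Suppose $(\rho+\Gamma)s>\theta/4$. Then (8) gives

$$\mu(B)>\frac1{4\ell(\rho+\Gamma)}.\tag{9}$$

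Guess integer powers of two $\hat s\in[s,2s)$ and $\hat\theta\in(\theta/2,\theta]$. This takes $O(\ell)$ bits, since $x$ has polynomial bit length. Apply Lemma 4 to $x'$, with bound $\hat s$ and

$$t=8\hat s/\hat\theta\le32\,\ell\,\mu(B).\tag{10}$$

Substituting the resulting approximations in (4) yields a vector $v$ with

$$|v-x'|_\infty\le\hat\theta/4+\theta/25<\hat\theta/2.$$

Add to $A$ every $i$ with $|v_i|\ge\hat\theta w_i/2$. All these indices belong to $S$, and they include all of $B$.

Each step enlarges $A$, so the process stops. The sets $B$ of different sampled steps are disjoint subsets of $S$, and hence their measures sum to at most $2$. By (9) and (10), there are at most $8\ell(\rho+\Gamma)$ sampled steps, and over these steps

$$\sum t\le64\ell,\qquad \sum t^2\le(64\ell)^2 .$$

By Lemma 4 they use $O(\rho^2\ell^4)$ bits altogether.

The procedure must also be told which kind of step to take and when to stop. For this it guesses the number of sampled steps, and the numbers of free steps before, between and after them. These guesses fit within the same bound.

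**Lemma 5.** *With $O(\rho^2\ell^4)$ guessed bits one obtains a closed set $A\subseteq S$ for which*

$$\|x'\|\le P|x'|_1\le100\,\ell P^3\sigma .$$

We record $A$ as a candidate. If $\sigma=0$ then $x'=0$, and Theorem 1 is proved in that case.

## 5 Improving the Approximation via Linear Programming

Assume now that $\sigma>0$ and, without loss of generality, that $1/\varepsilon$ is an integer. We may also assume that

$$|E_{ij}|\le\varepsilon\quad\text{whenever $i$ and $j$ lie in the same group.}\tag{11}$$

In case (b) these entries vanish. In case (a), if $M>\varepsilon$ then $K<\sqrt U/\varepsilon$, and exhaustive search already meets the time bound.

The set $A$ now stays fixed. Call $z\in\mathbb R^I$ *feasible* if $A\cup\operatorname{supp}z$ is admissible, and put

$$g=x'+D^Te .$$

Guess a power of two $\hat\sigma\in[\sigma,2\sigma)$. Guess also the numbers $\langle d_j,e\rangle$, $j\in Z$, to accuracy $\varepsilon\sigma/P^2$. This takes $O(\ell+|Z|\log(2P/\varepsilon))$ bits. The first estimate in (5), applied to the errors of these guesses, shows that $\xi$ is then known to within $\varepsilon\sigma$ in $|\cdot|_\infty$.

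Suppose we have a feasible $z$ and a known bound $\|x'-z\|\le s$. Then $h=x'-z$ has $|h|_1\le2s$ by (1), and (4) reads

$$g=z+c(z)-Eh+Fh+\xi.$$

Since also $Ex'=Ez+Eh$, Lemma 4 supplies vectors $\hat g$ and $\hat v$ with

$$|\hat g-g|_\infty\le4s/t+\varepsilon\sigma,\qquad |\hat v-Ex'|_\infty\le2s/t .\tag{12}$$

**Reducing the coefficient error to $O(\sigma)$.** The residual $e$ may correlate with very many atoms, so we first remove this effect. Let $\zeta\in\mathbb R^I$ minimize

$$\tfrac12\|e-D\zeta\|^2+\tfrac12\|\zeta\|^2+\sigma|\zeta|_1 .$$

Comparison with $\zeta=0$, together with the optimality condition, gives

$$\|\zeta\|\le\sigma,\qquad|\zeta|_1\le\sigma/2,\qquad|D^Te-2\zeta-E\zeta|_\infty\le\sigma .$$

By Lemma 4, with bound $\hat\sigma$ and $t=2$, guess $v_0$ with $|v_0-E\zeta|_\infty\le\sigma$.

Take $t=32$ in (12). Then $v=\hat g-v_0$ satisfies

$$|v-x'-2\zeta|_\infty\le s/8+3\sigma.$$

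Let $z^+$ be a feasible vector nearest to $v$, obtained by keeping the largest entries of $v$ in each group. Let $J=\operatorname{supp}x'\cup\operatorname{supp}z^+$, so that $\mu(J)\le4$. Since $x'$ is feasible, $\|(z^+-v)_J\|\le\|(x'-v)_J\|$. Hence

$$\|z^+-x'\|\le2\|(v-x')_J\|\le2\big(2\sigma+2(s/8+3\sigma)\big)\le s/2+16\hat\sigma .$$

Start from $z=0$ and $s=100\ell P^3\hat\sigma$, as Lemma 5 permits. After $O(\ell)$ rounds, using $O(\rho^2\ell^3)$ bits, we have a feasible $z^0$ with

$$\|z^0-x'\|\le R:=33\hat\sigma\le66\sigma .$$

**A computable objective.** Apply (12) once more, with $z=z^0$, $s=R$ and $t=1/\varepsilon$. This last guess takes $O(\rho^2\ell^2\varepsilon^{-2})$ bits and gives

$$|\hat g-g|_\infty\le\kappa,\qquad|\hat v-Ex'|_\infty\le\kappa,\qquad\kappa=5\varepsilon R .$$

Define

$$q(z)=z^TEz-2\langle\hat v,z\rangle,\qquad \varphi(z)=\|z-\hat g\|^2+q(z).$$

Expanding the squares gives the identity

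$$\|e-D(z-x')\|^2=\sigma^2+\varphi(z)-\varphi(x')+2\langle\hat g-g+\hat v-Ex',\,z-x'\rangle .\tag{13}$$

The left side equals $\|y-D_Ax_A-Dz\|^2$, so it bounds the squared least-squares error on $A\cup\operatorname{supp}z$. For feasible $z$, the last term of (13) is at most $8\kappa(\|z-z^0\|+R)$. Using $2R\|z-z^0\|\le R^2+\|z-z^0\|^2$, we get

$$\|e-D(z-x')\|^2\le\sigma^2+\big[\varphi(z)+20\varepsilon\|z-z^0\|^2\big]-\varphi(x')+60\varepsilon R^2 .\tag{14}$$

It remains to find a feasible $z$ for which the bracket is at most $\varphi(x')+O(\varepsilon R^2)$.

**The linear program.** Let $\delta=\varepsilon R/(\rho P^2)$. For each $i\in I$ use the grid

$$G_i=\{0\}\cup\{z_i^0+k\delta:\ k\in\mathbb Z,\ |k\delta|\le R\}.$$

Round each nonzero $x'_i$ toward $z^0_i$ onto the grid, and leave the zeros unchanged. The result $\tilde x$ is feasible and satisfies $\|\tilde x-z^0\|\le R$ and $\|\tilde x-x'\|\le\varepsilon R/(\rho P)$. In particular $\|D(\tilde x-x')\|\le\varepsilon R$. From (1) and (13),

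$$|E\tilde x-\hat v|_\infty\le2\kappa,\qquad\varphi(\tilde x)\le\varphi(x')+O(\varepsilon R^2).\tag{15}$$

The unknowns of the program are probability distributions $\pi_i$ on $G_i$. Let $z_i$ have distribution $\pi_i$, and put $\bar z=\mathbb Ez$. We minimize $\mathbb E\|z-\hat g\|^2$ subject to three constraints:

1. In each group, the expected number of nonzero $z_i$ is at most the budget left by $A$.
2. $\mathbb E\|z-z^0\|^2\le R^2$.
3. $|E\bar z-\hat v|_\infty\le2\kappa$.

This is a linear program of size polynomial in $n$ and $1/\varepsilon$. The point mass at $\tilde x$ satisfies its constraints.

Take an optimal solution $\pi$. By Cauchy–Schwarz and the first two constraints,

$$|\bar z-z^0|_1\le\big(\mathbb E\,\mu(\operatorname{supp}(z-z^0))\big)^{1/2}\big(\mathbb E\|z-z^0\|^2\big)^{1/2}\le2R .$$

Thus $|\bar z-\tilde x|_1\le4R$. The third constraint and (15) then give

$$q(\bar z)-q(\tilde x)=\langle\bar z-\tilde x,\ E\bar z+E\tilde x-2\hat v\rangle\le16\kappa R .$$

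Consider the potential

$$\Theta(\pi)=\mathbb E\|z-\hat g\|^2+q(\bar z)+20\varepsilon\,\mathbb E\|z-z^0\|^2+2\varepsilon\sum_i\operatorname{Var}z_i .$$

Its first term is at most $\|\tilde x-\hat g\|^2$, by optimality. The total variance is at most $R^2$, by the second constraint. Therefore

$$\Theta(\pi)\le\varphi(x')+O(\varepsilon R^2).\tag{16}$$

**Rounding.** We now turn $\pi$ into a point mass, preserving the first constraint and never increasing $\Theta$.

The only nonlinear part of $\Theta$ is $\bar z^T(E-2\varepsilon\,\mathrm{Id})\bar z$. By (11), this form is negative semidefinite on any two coordinates of one group. So $\Theta$ is concave as a function of any one distribution $\pi_i$, or of any two in the same group.

First, for each $i$ in turn, keep $\pi_i(0)$ fixed and move the remaining mass to the best single nonzero grid point. A concave function on a simplex attains its minimum at a vertex, so $\Theta$ does not increase. Each $z_i$ now takes one nonzero value, with some probability $\alpha_i$.

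Next, while a group contains two fractional probabilities, vary them with their sum fixed and move to the better endpoint. This makes at least one of them integral. If a single fractional probability remains in a group, move it to the better of $0$ and $1$. The budget is an integer, so either choice respects it.

We end at a feasible vector $z$, for which $\Theta$ equals the bracket in (14). By (14) and (16), the squared error is at most

$$\sigma^2+O(\varepsilon R^2)=(1+O(\varepsilon))\sigma^2 .$$

All guesses together have the length stated in (3), and $\rho^2=O(1+U)$. Dividing $\varepsilon$ by an absolute constant completes the proof of Theorem 1. ∎

## 6 Tightness of the Exponent

The randomized Exponential Time Hypothesis states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $k$ variables in time $O(2^{c_0k})$. By the sparsification lemma [18], this remains true, with a smaller constant, for formulas with $O(k)$ clauses.

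A clause is equivalent to the requirement that its three literals and two new Boolean slack variables sum to $3$. Hence time $2^{\Omega(m)}$ is needed to decide whether a system

$$C\chi=\beta,\qquad\chi\in\{-1,1\}^m,\tag{17}$$

of $O(m)$ equations with bounded integer coefficients has a solution. By adding unused variables, we take $m$ to be a power of $4$. We encode (17) in dimension $\nu=4m$, and then raise the dimension without changing $U$.

**The bases.** Index the coordinates of $\mathbb R^\nu$ by $(j,r,s)\in[m]\times\{0,1\}\times\{-1,1\}$. Let $W_0$ be the space of vectors

$$\omega(j,r,s)=t+s\,f(j,r),$$

with $t$ and $f$ arbitrary. It is spanned by $2m+1$ columns of the normalized Walsh–Hadamard matrix. Let $W_1\subset W_0$ be defined by $f(j,0)=f(j,1)$, and write $\chi_j$ for this common value. Let $W\subseteq W_1$ be defined by $C\chi=t\beta$.

Call a subspace of $W_1$ a *pattern space* if it is defined in one of two ways:

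* by imposing $\chi_j=\pm t$, with specified signs, for some set of indices $j$;
* by imposing $t=0$, together with $\chi_j=0$ for some set of indices $j$.

There are at most $3^m+2^m$ pattern spaces.

Take $\Phi$ to be the spike basis. Obtain $\Psi$ from the Walsh basis by multiplying the $2m+1$ columns that span $W_0$ by the rotation $(\mathrm{Id}-X)(\mathrm{Id}+X)^{-1}$. Here $X$ is skew-symmetric, and its entries above the diagonal are independent and uniform in $\nu^{-2}2^{-5\nu}\{1,\dots,2^{5\nu}\}$. This rational rotation is within $2/\nu$ of the identity in operator norm. So the coherence is at most $2/\sqrt\nu$.

With probability $1-o(1)$ the following holds.

> **(G1)** A nonzero vector in a $k$-dimensional pattern space is orthogonal to at most $k-1$ rotated columns.

To see this, fix a basis of the space and $k$ rotated columns. The determinant of their inner products, multiplied by $\det(\mathrm{Id}+X)^k$, is a polynomial in $X$ of degree at most $\nu^2$. It is not identically zero, because Cayley transforms are dense among rotations and some rotation makes these columns span the space. The Schwartz–Zippel lemma and a union bound over at most $2^{2\nu}$ choices prove (G1).

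**The signal.** Let $y$ be a combination of an integer basis of $W^\perp$, with independent uniform coefficients in $\{1,\dots,2^{3\nu}\}$. There are $2^{2\nu}$ sets of atoms, so with probability $1-o(1)$ we also have:

> **(G2)** Any set of atoms whose span contains $y$ has a span containing $W^\perp$.

Suppose that $\chi$ solves (17), and let $\omega\in W$ correspond to $\chi$ and $t=1$. This vector is orthogonal to the $2m-1$ unrotated columns and to the $2m$ spikes with $s=-\chi_j$. Only multiples of $\omega$ are orthogonal to all these atoms, so they span $\omega^\perp$. As $y\in\omega^\perp$, it has a representation with budgets $(2m,\,2m-1)$.

Conversely, suppose that $y$ has a representation with at most $\nu-1$ atoms. Then it lies in a hyperplane $\omega^\perp$ spanned by atoms, and (G2) gives $\omega\in W$.

Regard the atoms orthogonal to $\omega$ as linear forms on $W_0$. Their common kernel is the line through $\omega$, so their rank is $2m$. The unrotated columns contribute nothing to this rank. We bound the contribution of the other atoms in two cases.

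* If $t=0$, let $k\ge1$ be the number of nonzero $\chi_j$. The spikes contribute rank at most $2(m-k)+1$. By (G1), the rotated columns contribute at most $k-1$. The total is below $2m$, a contradiction.
* If $t\ne0$, let $k$ be the number of $j$ with $\chi_j\ne\pm t$. The spikes contribute at most $2(m-k)$. By (G1), the rotated columns contribute at most $k$. So $k=0$, and $\chi/t$ solves (17).

**Raising the dimension.** Let $L$ be a power of two. Let $\delta_a$ and $\eta_a$, $0\le a<L$, be the spike and normalized Walsh bases of $\mathbb R^L$, with $\eta_0$ constant. In dimension $N=\nu L^2$, take the rational orthonormal bases

$$\{\phi_i\otimes\delta_a\otimes\delta_b\}\qquad\text{and}\qquad\{\psi_i\otimes\eta_a\otimes\eta_b\},$$

whose coherence is at most $2/\sqrt N$. Take the signal $y\otimes\tau$, where

$$\tau=\sum_a\delta_a\otimes\delta_0=\sum_b\eta_0\otimes\eta_b .$$

Every representation of $y$ lifts to one of $y\otimes\tau$ with $L$ times as many atoms from each basis.

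In the other direction, take a representation of $y\otimes\tau$ and contract its last two tensor factors with $\delta_u\otimes\eta_u$. Since $\langle\tau,\delta_u\otimes\eta_u\rangle\ne0$, this gives a representation of $y$. Each lifted atom survives the contraction for exactly one value of $u$. If (17) is unsolvable, then each of the $L$ contractions needs at least $\nu$ atoms, so $y\otimes\tau$ needs at least $\nu L$.

Therefore, under (G1) and (G2), the system (17) is solvable exactly when $\sigma=0$ for the budgets

$$(K_1,K_2)=(2mL,\,(2m-1)L),\qquad\text{or}\qquad K=(4m-1)L .$$

In both cases $U\le16m$. Choosing $L=\Theta(m^{(1-\gamma)/(2\gamma-1)})$ makes the budgets $\Theta(N^\gamma)$ and keeps the reduction polynomial in $m$. An algorithm running in time $2^{cU}n^{O(1)}$ would thus decide (17) in time $2^{16cm}m^{O(1)}$. For small $c$ this contradicts the hypothesis, which proves Theorem 2. ∎

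## 7 Conclusions

The first question was what can be guaranteed for signals outside the range of the classical recovery conditions. For every rational dictionary and signal, an approximation within the budget and within a factor $1+\varepsilon$ of the optimum can be computed in time

$$\exp\big(O((1+U)\,\varepsilon^{-2}\log^4n)\big).$$

No assumption on the coefficients, the residual or the conditioning of the support is needed.

The second question was whether the uncertainty product is the correct measure of difficulty. Under the randomized Exponential Time Hypothesis it is, for fixed $\varepsilon$ and up to logarithmic factors in the exponent. This is so already for pairs of bases whose coherence is within a factor two of the minimum.

Theorem 1 also applies to the uncertainty relation itself. One can decide whether a given rational pair admits a nonzero vector with at most $K_1$ and $K_2$ coefficients in its two bases, by trying to represent each atom with the others. This takes time $\exp(O((1+M^2K_1K_2)\log^4n))$. By [1], the answer is negative whenever $M^2K_1K_2<1$.

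The algorithm is an enumeration and is not intended as a practical method. For bounded $U$ its running time is quasi-polynomial, and we have not shown that the powers of $\log n$ and $1/\varepsilon$ are optimal.
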